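\documentclass[reprint,amsmath,amssymb,aps,pra,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{A Short Proof of Positive Quantum Storage Capacity\\ under Weak Local Stochastic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nayak, Chitambar, and Varshney showed that quantum expander codes give stable quantum memories with a constant number of noisy qubits, gates, and measurements per logical qubit. Their model has weak local stochastic Pauli and syndrome errors, and free, noiseless classical computation. Their proof rests on the analysis of the small-set-flip decoder. We give a short, self-contained proof in the same model, with the same codes, the same storage rate, and one noisy syndrome measurement per cycle. An elementary inequality for expanders, applied in a quotient norm, shows that small errors have large syndromes. One exchange inequality, used twice, then carries the memory through a cycle. The proof needs only expansion parameter $\delta<1/2$ and gives a larger threshold for data errors. Our decoder solves a minimization problem and is not claimed to be efficient. A variant runs in polynomial time and attains the same rate, with smaller thresholds and a weaker bound on the failure probability.
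\end{abstract}

\maketitle

\section{Introduction}

A quantum memory must hold a state for a long time although all of its quantum parts are faulty, including those that correct errors.

The classical form of this problem goes back to von Neumann \cite{vN}. Taylor \cite{Taylor} and Kuznetsov \cite{Kuz} showed that a constant number of noisy components per stored bit is enough. Nayak, Chitambar, and Varshney \cite{NCV} defined the corresponding quantum storage capacity. Their main result \cite[Theorem~1]{NCV} is an explicit positive lower bound on it when the noise is local stochastic and below a threshold. Their proof counts components and takes a union bound over cycles. The reliability of a cycle is imported from the analysis of the small-set-flip decoder by Fawzi, Grospellier, and Leverrier \cite{FGL1,FGL2}.

The complete proofs known to us have two stages. The first shows that, up to stabilizers, a small error has a syndrome at least proportional to its weight. This property is called linear confinement. Leverrier, Tillich, and Z\'emor \cite{LTZ} proved it for expansion parameter $\delta<1/6$, by finding a ``critical generator'' and analyzing the flips inside it. The second stage passes to random errors of linear weight and to repeated noisy measurements, in the single-shot sense of Bomb\'in \cite{Bombin}. In \cite{FGL2} this is done by following the execution of small-set-flip. Quintavalle, Vasmer, Roffe, and Campbell \cite{QVRC} use confinement alone, through a ``closeness'' weight and a two-step, inefficient decoder. Together with \cite{LTZ}, theirs is the most direct earlier route that we know. Recent work starts from confinement and obtains expected linear decoding time \cite{MGA} or tolerance of general circuit noise \cite{ZHL}.

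There are also short threshold proofs that need only the distance of an LDPC code \cite{KP,Got,DKP}. When measurements are noisy, they decode a stored record of many rounds. They therefore do not supply the refresh of \cite{NCV}, which is one fixed map on the data qubits and measures each check once.

Here we shorten both stages and quote no result about quantum codes or decoders beyond the stabilizer formalism.

For confinement, we read the columns of an error modulo a suitable subspace. The quantum syndrome then becomes the syndrome of a classical expander code over a normed alphabet. The $\ell_1$ restricted isometry inequality of Berinde, Gilbert, Indyk, Karloff, and Strauss \cite{BGIKS} holds over such an alphabet and gives the bound directly. There are no critical generators, no cases, and no induction, and $\delta<1/2$ suffices. Restricting to the rows and columns that an error occupies is familiar from the distance bound of \cite{TZ}. It also underlies Ostrev's decoder for perfect syndromes and $\delta<1/3$ \cite{Ostrev}. We have not seen the quotient-norm argument elsewhere.

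For the second stage, we choose the cheapest joint explanation of the syndrome by data and measurement errors. This decoding principle is standard \cite{DKLP,Got,HB}. Its optimality inequality shows both that error clusters are small and that what remains of them is tied to the latest measurement errors. No auxiliary weight and no execution of an algorithm has to be analyzed, and the final ideal decoding is a special case. The exchange argument on clusters comes from \cite{KP,Got,Bombin}. Our invariant is a form of the witnesses of \cite{FGL2}, and we propagate it deterministically, as \cite{QVRC} does with closeness.

Sections~\ref{sec:def}--\ref{sec:codes} fix the definitions, the model, and the codes. Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:time} gives a polynomial-time decoder for weaker noise, Section~\ref{sec:num} compares constants with \cite{NCV}, and Section~\ref{sec:end} concludes.

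\section{Reliable Memories}
\label{sec:def}

We use the following notions from \cite{NCV}.

\begin{definition}
The \emph{complexity} $\chi$ of a memory counts its data qubits and ancillas, together with the quantum gates and measurements of its refresh circuit.
\end{definition}

\begin{definition}
Let $M_k$ be a sequence of memories, where $M_k$ is loaded with $k$ logical qubits by an ideal encoder. The sequence is \emph{stable with overhead} $\theta$ if $\chi(M_k)\le\theta k$ throughout and the following holds. For all $\epsilon,T>0$, some $M_k$ has an ideal decoder which, applied to the memory at some time no earlier than $T$, returns every input state with fidelity at least $1-\epsilon$. The \emph{storage capacity} $\mathfrak{Q}$ is the supremum of $1/\theta$ over stable sequences.
\end{definition}

\section{System Model}
\label{sec:model}

\subsection{Quantum Memory System Model}

The memory repeats a cycle of fixed duration $\tau$, made of a wait and a refresh. The refresh measures every check once with fresh ancillas, computes a Pauli correction from these outcomes alone, and applies it. No classical data pass from one cycle to the next or to the final decoder. As in \cite[Section~V]{NCV}, classical computation is noiseless, causes no delay, and does not count toward $\chi$.

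\subsection{Noise Model}

A random set $E$ is \emph{local stochastic with parameter} $p\in[0,1]$ if $\mathbb{P}[S\subseteq E]\le p^{|S|}$ for every set $S$. In cycle $\ell$, the data qubits in a set $E_\ell$ suffer $X$ errors. The checks that detect $X$ errors are then measured, and those in a set $D_\ell$ report the wrong value. As in \cite{NCV}, faults in preparations and gates are taken to be absorbed in these sets.

Noise with parameters $(p,q)$ means that each $E_\ell$ is local stochastic with parameter $p$, that each $D_\ell$ is local stochastic with parameter $q$, and that the same holds for $Z$ errors. This follows from the joint condition in \cite{NCV}. We assume no independence among these sets.

\section{Background on Quantum Expander Codes}
\label{sec:codes}

Take a bipartite graph on $A\cup B$, with $n_A$ vertices of degree $d_A$ in $A$ and $n_B$ vertices of degree $d_B>d_A$ in $B$. Write $a\sim b$ for adjacency and $H\in\F^{B\times A}$ for the adjacency matrix. The graph is \emph{$(t,\delta)$-expanding} if every $S\subseteq A$ with $|S|\le t$ has at least $(1-\delta)d_A|S|$ neighbors, and every $S\subseteq B$ with $|S|\le t$ has at least $(1-\delta)d_B|S|$ neighbors.

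An \emph{expander family} is a sequence of such graphs with fixed $d_A$, $d_B$, and $\delta<1/2$, in which $n_A\to\infty$ and $t=\Omega(n_A)$. This includes the graphs of \cite{NCV,FGL1}. Random biregular graphs give such a family whenever $d_A>1/\delta$ (see \cite[Theorem~8.7]{RU} and \cite[Theorem~5]{FGL2}), so one exists for all $3\le d_A<d_B$.

The quantum expander code \cite{TZ,LTZ} has $n=n_A^2+n_B^2$ qubits, so $t=\Omega(\sqrt n)$. We identify binary vectors with sets, and $|\cdot|$ is Hamming weight. An $X$ error is a pair of matrices $x=(U,V)\in\F^{A\times A}\times\F^{B\times B}$. Its syndrome is
\begin{equation}
\partial x=UH^T+H^TV\in\F^{A\times B}.
\end{equation}
The $X$ stabilizers are the pairs $(H^TM,MH^T)$ with $M\in\F^{B\times A}$, and they have zero syndrome. Two errors are \emph{equivalent} if they differ by a stabilizer. Transposing $U$ and $V$ gives the same description of $Z$ errors, so we analyze only $X$ errors.

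There are $n_An_B$ checks of each type, each of weight $d_A+d_B$. Hence the code holds at least $n-2n_An_B=(n_A-n_B)^2$ logical qubits.

For a set $W$ of qubits, let $\Gamma(W)\subseteq A\times B$ be the set of checks acting on $W$. Then $\partial W\subseteq\Gamma(W)$ and $|\Gamma(W)|\le d_B|W|$. Two qubits are adjacent if they share one of these checks. The words \emph{connected} and \emph{component} refer to this graph, whose degree is at most
\[
\Delta=d_B(d_A+d_B-1).
\]
Different components of an error share no check, so their syndromes partition the syndrome of the error.

\section{Lower Bound (Achievability)}
\label{sec:main}

Put $\beta=1-2\delta$ and $\kappa=\beta^2d_A/6$. On reading the syndrome $y$, the refresh applies a correction $f$ that minimizes
\begin{equation}
\kappa|f|+|y+\partial f|,
\label{eq:cost}
\end{equation}
with ties broken by a fixed rule.

\subsection{Small errors have large syndromes}

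The first lemma is the inequality of \cite[Theorem~1]{BGIKS}, with vectors in place of real numbers.

\begin{lemma}
\label{lem:rip}
Let $\|\cdot\|$ be a function from an $\F$-vector space to the nonnegative integers that vanishes at $0$ and obeys the triangle inequality. If at most $t$ of the vectors $(u_a)_{a\in A}$ are nonzero, then
\[
\sum_{b\in B}\Big\|\sum_{a\sim b}u_a\Big\|\ge\beta d_A\sum_{a\in A}\|u_a\|.
\]
The same holds with $A$ and $B$ exchanged.
\end{lemma}

\begin{proof}
Let $w_a=\|u_a\|$. By the triangle inequality, the term for $b$ is at least $2\max_{a\sim b}w_a-\sum_{a\sim b}w_a$. The maximum counts the integers $j\ge1$ for which $b$ is a neighbor of $S_j=\{a:w_a\ge j\}$. Expansion of the sets $S_j$ gives
\[
\sum_b\max_{a\sim b}w_a\ge(1-\delta)d_A\sum_{j\ge1}|S_j|=(1-\delta)d_A\sum_aw_a .
\]
Finally, $\sum_b\sum_{a\sim b}w_a=d_A\sum_aw_a$.
\end{proof}

\begin{lemma}
\label{lem:conf}
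Let $x$ be an error with $|x|\le t$.
\begin{enumerate}
\item[(a)] Some $x'$ equivalent to $x$ has $2\kappa|x'|\le|\partial x|$.
\item[(b)] The error $x$ is equivalent to a sum of connected sets $J$ whose syndromes partition $\partial x$, each with $|J|\le t$ and $2\kappa|J|\le|\partial J|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $x=(U,V)$, with columns $U_a$ and $V_b$. Let $B_0$ index the nonzero rows of $V$, so $|B_0|\le t$. For $u\in\F^A$ define the quotient norm
\[
\|u\|=\min\{|u+H^Tm| : m\in\F^B \text{ supported in } B_0\}.
\]
Let column $a$ of $M$ attain this minimum for $U_a$, and set
\[
x'=(U',V')=(U+H^TM,\;V+MH^T).
\]
Then $|U'|=\sum_a\|U_a\|$. Column $b$ of $\partial x$ equals $\sum_{a\sim b}U_a+H^TV_b$, so its weight is at least $\|\sum_{a\sim b}U_a\|$. Since $U$ has at most $t$ nonzero columns, Lemma~\ref{lem:rip} gives
\[
\beta d_A|U'|\le|\partial x|.
\]
Every column of $V'$ is still supported in $B_0$. Apply Lemma~\ref{lem:rip} from the side $B$ to the bits of each column. As $H^TV'=\partial x+U'H^T$, this gives
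\[
\beta d_B|V'|\le|H^TV'|\le|\partial x|+d_A|U'|\le 2|\partial x|/\beta .
\]
Therefore $|x'|\le3|\partial x|/(\beta^2d_A)=|\partial x|/(2\kappa)$.

(b) Take the components $J$ of a lightest error equivalent to $x$. Each has size at most $t$. Each is also lightest in its own class, since otherwise replacing it would lighten the whole. Now apply (a) to $J$.
\end{proof}

\subsection{One cycle}

We next state the invariant, and the condition on the faults under which it is preserved.

\begin{definition}
An error is \emph{pinned} to a set $D$ of checks if it is equivalent to a sum of nonempty connected sets $J$, called pieces, that have pairwise disjoint syndromes and satisfy $\kappa|J|\le2|D\cap\partial J|$.
\end{definition}

The empty sum is allowed, and an error pinned to $\emptyset$ is a stabilizer. Pieces may overlap. Because their syndromes are disjoint, every union $Y$ of pieces satisfies
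\begin{equation}
\kappa|Y|\le2|D\cap\Gamma(Y)|.
\label{eq:union}
\end{equation}

\begin{definition}
\label{def:sparse}
A set $E$ of qubits is \emph{sparse} if $|E\cap W|<|W|/4$ for all connected $W$ with $|W|>t$. A set $D$ of checks is \emph{sparse} if $|D\cap\Gamma(W)|<\kappa|W|/10$ for all such $W$.
\end{definition}

\begin{lemma}
\label{lem:cycle}
Suppose a cycle starts with an error $r$ pinned to $D'$ and suffers the faults $(E,D)$. If $D'$, $E$, and $D$ are sparse, then the cycle ends with an error pinned to $D$.
\end{lemma}

\begin{proof}
Stabilizers do not affect the syndrome, so we may take $r$ to be the sum of its pieces. Put $x=r+E$. The refresh reads $y=\partial x+D$ and leaves the error $x+f$. Thus $y+\partial f=D+\partial(x+f)$.

Let $J$ be any set of qubits with $\partial J\subseteq\partial(x+f)$. Replacing $f$ by $f+J$ changes the first term of \eqref{eq:cost} by $\kappa(|J|-2|f\cap J|)$ and the second by $2|D\cap\partial J|-|\partial J|$. Since $f$ is a minimizer,
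\begin{equation}
|\partial J|+2\kappa|f\cap J|\le\kappa|J|+2|D\cap\partial J|.
\label{eq:exchange}
\end{equation}

First apply \eqref{eq:exchange} to a component $C$ of $x+f$. Here $|f\cap C|=|C|-|x\cap C|$ and $|\partial C|\ge|D\cap\partial C|$, so
\begin{equation}
|C|\le2|x\cap C|+|D\cap\Gamma(C)|/\kappa .
\label{eq:dense}
\end{equation}
Let $Y$ be the union of the pieces of $r$ that meet $C$. Then $W=C\cup Y$ is connected, and $x\cap C\subseteq(E\cup Y)\cap C$. Adding $|Y\setminus C|$ to \eqref{eq:dense} and using \eqref{eq:union}, we get
\begin{align}
|W|&\le2|E\cap W|+2|Y|+|D\cap\Gamma(W)|/\kappa\nonumber\\
&\le2|E\cap W|+\frac{4|D'\cap\Gamma(W)|+|D\cap\Gamma(W)|}{\kappa}.
\label{eq:W}
\end{align}
If $|W|>t$, sparseness makes the right side smaller than $|W|/2+|W|/2$, which is absurd. Hence $|C|\le t$.

Lemma~\ref{lem:conf}(b) now applies to every component. So $x+f$ is equivalent to a sum of connected sets $J$ whose syndromes partition $\partial(x+f)$, each with $2\kappa|J|\le|\partial J|$. Applying \eqref{eq:exchange} to each $J$ gives $\kappa|J|\le2|D\cap\partial J|$.
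\end{proof}

\subsection{Storage capacity}

It remains to show that weak noise is sparse. Define
\begin{equation}
\begin{aligned}
p_{th}&=(2\eu\Delta)^{-4}, & p_r&=Kq^{1/c},\\
K&=2^{d_B+1}\eu\Delta, & c&=10/\kappa .
\end{aligned}
\label{eq:constants}
\end{equation}
Say that $W$ \emph{grows from} $S$ if $S\subseteq W$ and every component of $W$ meets $S$. The next lemma is the usual cluster count \cite{AGP,Got}.

\begin{lemma}
\label{lem:count}
Fix a cycle $\ell$, a nonempty set $S$ of qubits, and $m\ge|S|$. Consider the sets $W$ of size $m$ that grow from $S$. The probability that one of them has $|E_\ell\cap W|\ge m/4$ is at most $(p/p_{th})^{m/4}$. The probability that one of them has $|D_\ell\cap\Gamma(W)|\ge m/c$ is at most $(p_r/2)^m$.
\end{lemma}

\begin{proof}
Explore $W$ by breadth-first search from $S$, in a fixed order. For each visited qubit, record in $\Delta$ bits which of its neighbors are newly added. The record determines $W$ and has $m-|S|$ ones. So there are at most $\binom{\Delta m}{m-|S|}\le\binom{\Delta m}{m}\le(\eu\Delta)^m$ sets $W$. For each one, a union bound over subsets of $W$ or of $\Gamma(W)$ bounds the two probabilities by $2^mp^{m/4}$ and $2^{d_Bm}q^{m/c}$.
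\end{proof}

\begin{theorem}
\label{thm:main}
Consider the memories of Section~\ref{sec:model}, built from an expander family with $\delta<1/2$ and the refresh \eqref{eq:cost}, under noise with parameters $(p,q)$. Suppose that $p+p_r<p_{th}$, or merely that $p<p_{th}$ and $p_r<1$, with the constants \eqref{eq:constants}. Then the memories are stable, and
\begin{equation}
\mathfrak{Q}\ge R_s=\frac{1}{\frac3R+(3+d_A+d_B)\frac{2}{R_c}\left(\frac1{R_c}-1\right)}>0,
\label{eq:rate}
\end{equation}
where $R_c=1-d_A/d_B$ and $R=(d_B-d_A)^2/(d_A^2+d_B^2)$.

More precisely, let $\lambda=\max\{(p/p_{th})^{1/4},p_r/2\}<1$. Outside an event of probability at most
\begin{equation}
4Ln\lambda^t/(1-\lambda)=L\,\eu^{-\Omega(\sqrt n)},
\label{eq:fail}
\end{equation}
the stored state is recovered exactly after $L$ cycles. Outside the same event, the residual error of each type after each cycle is equivalent to one that is local stochastic with parameter $p_r$.
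\end{theorem}

\begin{proof}
\emph{Stability.} A connected set grows from any one of its qubits. Sum the two bounds of Lemma~\ref{lem:count} over the $n$ qubits, the sizes $m>t$, the $L$ cycles, and the two error types. This shows that all fault sets are sparse, except with a probability $P_e$ bounded by \eqref{eq:fail}.

Suppose they are sparse. The initial error is zero and is pinned to $\emptyset$. By Lemma~\ref{lem:cycle}, the error after cycle $\ell$ is pinned to $D_\ell$ for every $\ell\le L$. The ideal decoder performs one more refresh, without faults, and then undoes the encoding. By Lemma~\ref{lem:cycle} with $E=D=\emptyset$, this refresh leaves an error pinned to $\emptyset$, that is, a stabilizer.

An input $\sigma$ is therefore returned as $(1-P_e)\sigma+P_e\sigma'$ for some state $\sigma'$. By concavity of the fidelity, this has fidelity at least $1-P_e$ with $\sigma$. For $L=\lceil T/\tau\rceil$ we have $P_e\to0$ as $n\to\infty$.

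\emph{Residual noise.} Let $r_\ell$ be the sum of the pieces after cycle $\ell$ if all fault sets are sparse, and let $r_\ell=\emptyset$ otherwise. If $\emptyset\ne S\subseteq r_\ell$, then the union $W$ of the pieces meeting $S$ grows from $S$. By \eqref{eq:union}, $|D_\ell\cap\Gamma(W)|\ge|W|/c$. Lemma~\ref{lem:count} gives
\[
\mathbb{P}[S\subseteq r_\ell]\le\sum_{m\ge|S|}(p_r/2)^m\le p_r^{|S|}.
\]

\emph{Rate.} The count is that of \cite{NCV}. Each data qubit has two correction gates. Each of the $2n_An_B$ checks needs an ancilla, a measurement, and $d_A+d_B$ CNOT gates. Half of the checks also need two Hadamard gates. Hence
\[
\chi=3n+2n_An_B(3+d_A+d_B).
\]
Store $k=(n_A-n_B)^2$ qubits. Since $n_Ad_A=n_Bd_B$, we have $n/k=1/R$ and $n_An_B/k=R_c^{-1}(R_c^{-1}-1)$. Thus $k/\chi=R_s$.
\end{proof}

\begin{remark}
\label{rem:hyp}
The statement in \cite{NCV} takes the residual noise to be local stochastic with parameter $p_r$, whereas here this is proved. One may instead read it as a hypothesis on some other classical decoder for the same circuit, with some other $p_r<p_{th}$. The bound \eqref{eq:rate} then still follows. Indeed, Theorem~\ref{thm:main} with $L=1$ and noise parameters $(p_r,0)$ shows that our ideal decoder removes the last residual error.
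\end{remark}

\section{Time Complexity of the Classical Decoder}
\label{sec:time}

The storage capacity does not depend on the cost of minimizing \eqref{eq:cost}, so this section is not needed for Theorem~\ref{thm:main}. It shows that the same argument covers a polynomial-time decoder. The decoder flips greedily, as in \cite{LTZ,FGL1}, and searches over connected sets, as in \cite{MGA}. Put $\omega=1+d_B/\kappa$.

\begin{theorem}
\label{thm:poly}
Take the codes and the noise model of Theorem~\ref{thm:main}. Suppose that $p<(2\eu\Delta)^{-2\omega}$ and $Kq^{\kappa/(4\omega+2)}<1$. For every fixed $\nu>0$ there is a refresh with a polynomial-time classical decoder whose failure probability over $L$ cycles is $O(Ln^{-\nu})$. The resulting memories are stable and have rate $R_s$.
\end{theorem}

\begin{proof}
In Definition~\ref{def:sparse}, replace $1/4$ by $1/(2\omega)$ and $\kappa/10$ by $\kappa/(4\omega+2)$. The proof of Lemma~\ref{lem:count} shows that all fault sets are sparse except with probability $4Ln\lambda^t/(1-\lambda)$, for a new constant $\lambda\in(0,1)$. Expansion survives lowering $t$, so for large $n$ we may take $t=\lceil(\nu+1)\log n/\log(1/\lambda)\rceil$.

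The decoder starts from $f=\emptyset$. While there is a connected $F$ with $|F|\le t$ whose addition to $f$ lowers $|y+\partial f|$ by more than $\kappa|F|$, it adds such an $F$. There are at most $n$ steps, and each examines at most $nt(\eu\Delta)^t=n^{O(1)}$ sets.

It suffices to reprove Lemma~\ref{lem:cycle}. Let $C$ be a component of the union of $x$ and all added sets. Initially $y$ has weight at most $d_B|x\cap C|+|D\cap\Gamma(C)|$ on $\Gamma(C)$. Each added $F\subseteq C$ lowers the weight of $y+\partial f$ there by more than $\kappa|F|$, and the other steps leave it unchanged. These sets $F$ cover $C\setminus x$, so \eqref{eq:dense} holds with $\omega$ in place of $2$.

Then \eqref{eq:W} holds with $\omega$ and $2\omega$ in place of $2$ and $4$, and again $|C|\le t$. Apply Lemma~\ref{lem:conf}(b) to each $(x+f)\cap C$. The decoder has stopped, so each resulting $J$ satisfies $|\partial J|-2|D\cap\partial J|\le\kappa|J|$. With $2\kappa|J|\le|\partial J|$, this gives $\kappa|J|\le2|D\cap\partial J|$.
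\end{proof}

\section{Numerical Comparison of the Constants}
\label{sec:num}

The threshold in \cite[Appendix~B]{NCV} is
\[
\left(\frac{2^{-h(\alpha)}}{(d-1)\left(1+\frac1{d-2}\right)^{d-2}}\right)^{1/\alpha},
\]
where $h$ is the binary entropy, $\alpha<1/6$, and $d=d_B^2+2d_B(d_A-1)$. For $d_A\ge2$ we have $d-1\ge\Delta\ge4$. That threshold is therefore at most $(2\Delta)^{-6}$, which is less than our $p_{th}$. For $(d_A,d_B)=(7,8)$, both proofs give $R_s=1/2355$. Our threshold is about $7.3\times10^{-12}$, against $2.2\times10^{-19}$ in \cite{NCV}.

The residual parameter in \cite{NCV} is also a constant times a power $q^{1/c_0}$, with $c_0=400/((1-16\delta)d_A)$ for the choices made there. Our $c=60/((1-2\delta)^2d_A)$ is smaller. The prefactor is not specified in \cite{NCV}, so we do not compare it with $K$. Remark~\ref{rem:hyp} applies whatever its value.

The condition $\delta<1/2$ also admits lower degrees. For example, $(d_A,d_B)=(3,30)$ gives $\mathfrak{Q}\ge0.079$ for $p<10^{-15}$ and sufficiently small $q>0$.

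\section{Conclusion}
\label{sec:end}

The achievability theorem of \cite{NCV} follows from one expansion inequality, one exchange inequality, and a count of connected sets. The argument stays within the model of \cite{NCV}, with Pauli noise and free, noiseless classical computation. It does not recover the linear running time or logarithmic depth of small-set-flip. The thresholds, especially the one for $q$, are far too small for practical use. It would be interesting to know whether the quotient-norm argument extends to lifted or balanced products, whose distance can be linear.

\end{document}
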